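# The Optimal Approximation Factor for Model Correction in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxEnt Model Correction (MoCo) of Rakhsha et al. (2024) evaluates a policy with an approximate model and a set of basis functions. Its error is at most $\sqrt2\gamma/(1-\gamma)$ times the product of the model error and the approximation error. We determine how far such a guarantee can be improved under the stationary distribution of the policy. Suppose that the model has KL error $\epsilon^2>0$ and that a given function class approximates the value function uniformly within $\eta$. From independent transitions whose number does not grow with the state space, the best achievable root mean square error is, up to a vanishing statistical term, exactly

$$\eta\,\sqrt{1+\frac{\gamma^2\theta^2}{1-\gamma^2}}.$$

Here $\theta$ is the mean of a random sign whose KL divergence from a fair sign is $\min\{\epsilon^2,\ln2\}$. When next-state expectations and the stationary distribution are given, a convex maximum entropy program reduces the coefficient of MoCo from order $1/(1-\gamma)$ to order $1/\sqrt{1-\gamma}$, which is optimal within a factor of two. We also give weighted $\ell_p$ versions that are tight up to constants, and show that MoCo itself cannot satisfy them.

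## 1 Introduction

An agent that evaluates a policy in a large environment often has two imperfect sources of knowledge. One is a model $\hat{\mathcal P}$ of the dynamics $\mathcal P$. The other is a class of functions that roughly contains the value function $V$. A purely model-based method pays for the error of the first, and a temporal difference (TD) method pays for the error of the second. In both cases the error is amplified by the horizon $H=1/(1-\gamma)$.

Rakhsha et al. (2024) showed that the two sources can compensate for each other. Their MaxEnt MoCo procedure tilts the model until it predicts the next-state expectations of some basis functions correctly. The error of the resulting value function is $O(H\epsilon\eta)$, where $\epsilon^2$ is the KL error of the model and $\eta$ is the approximation error of the basis. Their main bounds are in the supremum norm. Their weighted-norm bound contains an exponential factor, and their sample-based algorithm, which they expect to extend to function approximation, is not analyzed. This leaves a basic question: *What is the smallest error that can be guaranteed from a wrong model and a wrong function class together?*

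We answer it for policy evaluation, with errors weighted by the stationary distribution $\mu$. The answer is governed by the quantity $\kappa\theta$, where $\kappa=\gamma/\sqrt{1-\gamma^2}$, and $\theta\approx\sqrt2\epsilon$ for small $\epsilon$. It is of order $\sqrt H\epsilon$ rather than $H\epsilon$.

Section 3 treats an agent that can query next-state expectations. Without further information, the coefficient of MaxEnt MoCo is asymptotically optimal, including its constant. If $\mu$ is known, a new procedure that we call Stationary MoCo has error at most $2\kappa\theta\eta$, and no method can guarantee less than $\kappa\theta\eta$.

Section 4 contains the main result and treats an agent that only sees sampled transitions. The error can then no longer be bounded by a product of $\epsilon$ and $\eta$. The *excess* over the best function in the class can: the excess squared error is $(\kappa\theta\eta)^2$, and this constant is exact for every discount factor and every positive model error. The upper bound needs no Bellman completeness, concentrability, or mixing assumption.

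## 2 Background

We absorb the evaluated policy into the dynamics. The state space $\mathcal X$ is finite but arbitrarily large, $\gamma\in(0,1)$, and

$$H=\frac1{1-\gamma},\qquad \kappa=\frac{\gamma}{\sqrt{1-\gamma^2}}\le\sqrt H .$$

An *instance* consists of a transition kernel $\mathcal P$, a reward distribution on $[-1,1]$ with mean $r(x)$ for each state $x$, and a distribution $\mu$ with $\mu\mathcal P=\mu$. Its value function is $V=(I-\gamma\mathcal P)^{-1}r$. We write $\|\cdot\|_{p,\mu}$ for the $L_p(\mu)$ norm, using the Euclidean norm pointwise for vector-valued functions. For a random variable, $\|\cdot\|_p$ is its $L_p$ norm. Shannon entropy $\mathrm{Ent}$ and mutual information $I(\cdot\,;\cdot)$ are in nats, and $0^0=1$.

### 2.1 Impact of model error

The average and worst-state errors of a model $\hat{\mathcal P}$ are given by

$$\epsilon_\mu^2=\sum_x\mu(x)\,D_{\rm KL}\big(\mathcal P(\cdot|x)\,\|\,\hat{\mathcal P}(\cdot|x)\big),\qquad \epsilon_\infty^2=\max_x D_{\rm KL}\big(\mathcal P(\cdot|x)\,\|\,\hat{\mathcal P}(\cdot|x)\big).$$

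The first is the excess log loss of the model on on-policy data. Our bounds convert these errors into the mean of a biased sign. A random sign with mean $\pm\sqrt v$ has KL divergence

$$g(v)=\tfrac{1+\sqrt v}{2}\ln(1+\sqrt v)+\tfrac{1-\sqrt v}{2}\ln(1-\sqrt v)=\sum_{k\ge1}\frac{v^k}{2k(2k-1)}$$

from a fair sign. On $[0,1]$, the function $g$ is convex and strictly increasing, with $g(0)=0$, $g(1)=\ln 2$ and $g(v)\ge v/2$. For $\epsilon\in[0,\infty]$, define $\theta(\epsilon)\in[0,1]$ by

$$g\big(\theta(\epsilon)^2\big)=\min\{\epsilon^2,\ln2\}.\tag{2.1}$$

Then $\theta(\epsilon)\le\sqrt2\epsilon$, and the ratio of the two sides tends to $1$ as $\epsilon\to0$. We write $\theta$ for $\theta(\epsilon)$.

MaxEnt MoCo receives basis functions $\boldsymbol\phi:\mathcal X\to\mathbb R^d$, query results $\boldsymbol\psi\approx\mathcal P\boldsymbol\phi$, and a regularization parameter $\beta\ge0$. It returns the value function $\bar V$ of the kernel

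$$\bar{\mathcal P}(y|x)\propto\hat{\mathcal P}(y|x)\,e^{\lambda(x)^\top\boldsymbol\phi(y)},\qquad\text{where}\quad (\bar{\mathcal P}\boldsymbol\phi)(x)+\tfrac12\beta^2\lambda(x)=\boldsymbol\psi(x).\tag{2.2}$$

For exact queries and $\beta=0$, Rakhsha et al. (2024, Proposition 1) prove

$$\|V-\bar V\|_\infty\le\sqrt2\,\gamma H\,\epsilon_\infty\,\inf_w\|V-w^\top\boldsymbol\phi\|_\infty.\tag{2.3}$$

Their Theorem 1 allows query error, at the price of a factor of $3$ and an additive term. Their appendix gives a weighted $\ell_4$ version. Its coefficient scales with $H$, with the square root of the model error, and with concentration coefficients, one of which is exponential in $1/\beta^2$.

For a model used without any function class, Lobel and Parr (2024) give a tight simulation lemma. Products of two errors also appear in doubly robust estimation of a scalar return (Kallus and Uehara, 2022), where the second factor is the error of a density ratio.

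### 2.2 Impact of approximation error

For a function class $\mathcal F$ and $p\in[2,\infty]$, let

$$\eta_p=\inf_{f\in\mathcal F}\|V-f\|_{p,\mu}.$$

In Section 3, $\mathcal F$ is the span of the basis functions. For a linear class, the analysis of Tsitsiklis and Van Roy (1997) bounds the error of the TD fixed point by

$$\|V_{\rm TD}-V\|_{2,\mu}^2\le\frac{\eta_2^2}{1-\gamma^2}=\eta_2^2+\kappa^2\eta_2^2.\tag{2.4}$$

The multiplier of the approximation error in such a bound is called an *approximation factor*. Mou et al. (2020) show that the factor in (2.4) has the optimal order when the data are independent transitions and the state space is much larger than the sample. Amortila et al. (2023) study optimal factors off-policy, Duan and Wainwright (2022) study trajectory data, and van der Laan and Kallus (2026) analyze weighted fitted evaluation without Bellman completeness. To our knowledge, the dependence of the optimal factor on the accuracy of an available model has not been determined before.

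## 3 Correction with Queries

In this section the agent knows $r$ and $\hat{\mathcal P}$ and receives query results for its basis functions.

### 3.1 Limits of MaxEnt MoCo

We first show that (2.3) cannot be improved using only the inputs of MaxEnt MoCo, even if the error is measured in $L_2(\mu)$.

**Proposition 1.** *For every $\epsilon>0$, there are two instances with the same $r$, $\hat{\mathcal P}$, $\phi$ and $\mathcal P\phi$, both with $\epsilon_\infty\le\epsilon$ and $\inf_w\|V-w\phi\|_\infty=1$, such that every function $\bar V$ satisfies*

$$\max\|\bar V-V\|_\infty\ge\gamma H\theta,\qquad \max\|\bar V-V\|_{2,\mu}\ge\gamma H\theta\sqrt{1-\theta^2}.$$

*The maxima are over the two instances.*

As $\epsilon\to0$, both bounds are asymptotic to the coefficient $\sqrt2\gamma H\epsilon$ in (2.3). The second limitation is specific to exponential tilting.

**Proposition 2.** *Let $\epsilon>0$ and $0<q\le1/8$. There is a three-state instance with $\mathcal P(\cdot|x)=\mu$ for all $x$, a model with $\epsilon_\infty\le\epsilon$ and $|\mathcal P/\hat{\mathcal P}-1|\le\theta$ entrywise, and a basis function with $\|\phi\|_\infty\le1$, such that the following holds. For every finite $p$ we have $\|V-\phi\|_{p,\mu}=q^{1/p}$, while for every $\beta\ge0$, MaxEnt MoCo with exact queries satisfies*

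$$V(x)-\bar V(x)\ge\frac{3\gamma H\theta^2}{16\ln(1/q)}\qquad\text{for all }x.$$

The error therefore decays only logarithmically in the $\ell_p$ approximation error. The tilt meets its moment constraint by moving mass to a rare state on which $\phi$ is large and misleading. Kwa et al. (2024) describe a related failure of KL regularization under heavy-tailed reward error.

The example also explains the exponential factor in the weighted analysis of Rakhsha et al. (2024). Suppose the error were at most $C_1(\beta)\|V-\phi\|_{p,\mu}+C_2\beta$, with coefficients independent of $q$. Put $c=3\gamma H\theta^2/16$ and choose $\ln(1/q)=c/(2C_2\beta)$. For all small $\beta$ this forces $C_1(\beta)\ge C_2\beta\,e^{c/(2pC_2\beta)}$. Hence a bound of this form must be exponential in $1/\beta$ unless it depends on the probability of the rarest state.

### 3.2 Stationary MoCo

The two instances of Proposition 1 have different stationary distributions. We now give $\mu$ to the agent and correct all states jointly, so that the corrected dynamics preserve $\mu$. Minimizing KL divergence under marginal constraints is classical (Csiszár, 1975). We add to it a hidden variable $U$, which stands for the part of the next state's value that the basis functions miss.

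The agent is given numbers $\eta$, $w_{\max}$ and $\epsilon_{\rm Query}$. It searches for a vector $w\in\mathbb R^d$ and a finitely supported law $Q$ of a triple $(X,Y,U)\in\mathcal X\times\mathcal X\times\mathbb R$. On the support of $\mu$, its output is

$$\bar V(x)=w^\top\boldsymbol\phi(x)+\mathbb E_Q[U\mid Y=x].$$

Stationary MoCo is the program

$$\begin{aligned}
\text{minimize}\quad&\mathcal C(Q)=\sum_x\mu(x)D_{\rm KL}\big(Q(Y\in\cdot\mid X=x)\,\|\,\hat{\mathcal P}(\cdot|x)\big)+I_Q(U;X\mid Y)\\
\text{subject to}\quad&X\sim\mu,\quad Y\sim\mu,\quad\|U\|_p\le\eta,\quad\|w\|_2\le w_{\max},\\
&\big\|\mathbb E_Q[\boldsymbol\phi(Y)\mid X=\cdot\,]-\boldsymbol\psi\big\|_{2,\mu}\le\epsilon_{\rm Query},\\
&\big\|\bar V-r-\gamma w^\top\boldsymbol\psi-\gamma\,\mathbb E_Q[U\mid X=\cdot\,]\big\|_{2,\mu}\le\gamma\,\epsilon_{\rm Query}w_{\max}.
\end{aligned}\tag{P}$$

In the true instance, the missing part of the value is a function of $Y$ alone. Imposing this would make the program nonconvex, so (P) charges for any further dependence on $X$ instead. Equal marginals give $\mathrm{Ent}_Q(X|Y)=\mathrm{Ent}_Q(Y|X)$, and therefore

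$$\mathcal C(Q)=-\mathrm{Ent}_Q(X\mid Y,U)-\mathbb E_Q\ln\hat{\mathcal P}(Y|X).\tag{3.1}$$

This is convex in $Q$. The entropy being maximized is that of the *previous* state.

**Theorem 1.** *Let $p\in[2,\infty]$. Suppose that $\epsilon_\mu\le\epsilon$, that $\|\boldsymbol\psi-\mathcal P\boldsymbol\phi\|_{2,\mu}\le\epsilon_{\rm Query}$, and that $\|V-w_*^\top\boldsymbol\phi\|_{p,\mu}\le\eta$ for some $\|w_*\|_2\le w_{\max}$. Then (P) has a feasible point of cost at most $\epsilon^2$, and every such point satisfies*

$$\|\bar V-V\|_{2,\mu}\le2\kappa\,\theta^{1-2/p}\,\eta+4\gamma H\,\epsilon_{\rm Query}\,w_{\max}.$$

*For $p=\infty$, the same holds with $U$ restricted to $\{-\eta,\eta\}$. Then (P) is a convex program in $2|\mathcal X|^2+d$ variables, and its minimizers satisfy the bound without knowledge of $\epsilon$.*

Compare the case $p=\infty$ with (2.3). The horizon enters through its square root, and the model need only be accurate on average. In exchange, the agent must know $\mu$ and a bound $\eta$, and the error is measured in $L_2(\mu)$. For $p=4$ the coefficient is $O(\sqrt{\epsilon H})$, with no concentration coefficient and no exponential factor.

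The improvement comes from time reversal. Under stationarity, a bound on the hidden information in a forward step is also a bound on the hidden information in a backward step. The backward step is tested against a martingale increment whose variance is of order $H$, although its size can be of order $H$. This is a backward, stationary form of the total variance argument of Azar et al. (2013).

### 3.3 Lower bound

Let $k_p=2^{1/p-1/2}$ for finite $p$, and let $k_\infty=1$. Thus $k_2=k_\infty=1$, and $k_p>0.7$ for every $p$.

**Theorem 2.** *Fix $\gamma$, $\epsilon>0$, $p\in[2,\infty]$ and $\zeta\in(0,1)$. There are two instances with the same $r$, $\mu$, $\hat{\mathcal P}$, $\phi$ and $\mathcal P\phi$, with $\epsilon_\mu\le\epsilon$ and the same $\eta_p>0$, such that every function $\bar V$ satisfies*

$$\|\bar V-V\|_{2,\mu}\ge(1-\zeta)\,k_p\,\kappa\,\theta^{1-2/p}\,\eta_p$$

*on at least one of them. For $p=\infty$, both instances have $\epsilon_\infty\le\epsilon$.*

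So with exact queries, Theorem 1 has the right dependence on the horizon and on the model error for every $p$. For $p=\infty$ it is within a factor of two of the best possible.

## 4 Correction with Samples

We now remove the queries. The agent sees $N$ independent triples $Z_i=(X_i,R_i,Y_i)$. Here $X_i\sim\mu$, and given $X_i$, the reward $R_i$ and the next state $Y_i\sim\mathcal P(\cdot|X_i)$ are drawn independently.

### 4.1 Upper bound

To cover learned models, we give the agent a finite class $\mathcal M$ of kernels and let $\epsilon_\mu$ be the error of its best member. A single fixed model is the case $|\mathcal M|=1$.

**Theorem 3.** *Let $\mathcal F$ be a finite class of functions $\mathcal X\to[-H,H]$ and $\mathcal M$ a finite class of kernels. Let $p\in[2,\infty]$, $\delta\in(0,1]$ and $N\ge1$. There is an estimator $\bar V$, with values in the convex hull of $\mathcal F$, such that on every instance*

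$$\mathbb E\|\bar V-V\|_{2,\mu}^2\le\eta_2^2+(1+\delta)\Big(\kappa\,\theta(\epsilon_\mu)^{1-2/p}\,\eta_p\Big)^2+\frac{1024\,H^3\ln(2N|\mathcal F||\mathcal M|)}{\delta N}.$$

The estimator is not told $r$, $\mu$, $\epsilon_\mu$ or $\eta_p$, and the bound does not depend on the number of states. The first term is the error of the best function in the class, with coefficient one. For $p>2$, the second term vanishes if either class is correct. For $p=\infty$, it is at most $2(1+\delta)H\epsilon_\mu^2\eta_\infty^2$.

The theorem applies to basis functions through a covering. The functions bounded by $H$ in a $d$-dimensional span have a $1/N$-net in the supremum norm of size at most $(3HN)^d$.

The proof bounds the excess error of a posterior mean by the information that one more sample provides, and then applies the minimax theorem. This scheme is due to earlier work (Yang and Barron, 1999; Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019). The new ingredient is the one-sample inequality in Lemma 3. The resulting estimator is not claimed to be computationally efficient.

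### 4.2 Lower bound

**Theorem 4.** *Fix $\gamma$, $\epsilon>0$, $p\in[2,\infty]$ and $\zeta\in(0,1)$. There is $\eta>0$ such that, for every $N$, one can find a state space, a model $\hat{\mathcal P}$, a class $\mathcal F$ of two functions bounded by $H$, and a finite family of instances with the following properties. The instances share $r$ and $\mu$, and each has $\epsilon_\mu\le\epsilon$ and $\eta_p=\eta$. Every estimator, possibly randomized and with unrestricted output, satisfies*

$$\mathbb E\|\bar V-V\|_{2,\mu}^2\ge(1-\zeta)\Big[\eta_2^2+\big(k_p\,\kappa\,\theta^{1-2/p}\,\eta_p\big)^2\Big]$$

*on some member of the family. For $p=\infty$, the instances also have $\epsilon_\infty\le\epsilon$ and $\eta_2=\eta$. The statement remains true if the instances are required to share the query results $\mathcal Pf$, $f\in\mathcal F$, in place of $r$.*

The hard instance is a shift register. At each step one bit leaves the register and slightly biases a hidden sign of the next state. The model pays for this bias one step at a time, while the value function accumulates the effect of every bit still in the register. The sign is hidden by splitting each state into many copies, as in the birthday arguments of Mou et al. (2020) and Foster et al. (2022).

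The two theorems determine the optimal factor. Call $C\ge0$ *achievable* at $(\gamma,\epsilon)$ if, for every state space, model and finite class $\mathcal F$ bounded by $H$, there are estimators with

$$\mathbb E\|\bar V-V\|^2_{2,\mu}\le C^2\eta_\infty^2+\Delta(N,|\mathcal F|)$$

on all instances with $\epsilon_\mu\le\epsilon$. The remainder $\Delta$ may also depend on $\gamma$ and $\epsilon$. It must tend to $0$ as $N\to\infty$ and may not depend on the state space.

**Corollary 1.** *For every $\gamma\in(0,1)$ and $\epsilon>0$, the smallest achievable factor is*

$$\sqrt{1+\frac{\gamma^2\,\theta(\epsilon)^2}{1-\gamma^2}}.$$

*It is unchanged if the agent knows $r$ and $\mu$ and is promised that $\epsilon_\infty\le\epsilon$.*

**Proof.** Apply Theorem 3 with $p=\infty$ and $\delta=N^{-1/2}$. Since $\eta_2\le\eta_\infty\le2H$, the term $\delta(\kappa\theta\eta_\infty)^2$ can be absorbed in $\Delta$. Conversely, $\eta$ does not depend on $N$ in Theorem 4. Letting $N\to\infty$ there gives $C^2\ge(1-\zeta)(1+\kappa^2\theta^2)$ for every $\zeta$. ∎

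The corollary has three consequences. First, as $\gamma\to1$, the factor stays bounded exactly when $\epsilon^2=O(1-\gamma)$. Second, every model with KL error below one bit lowers the optimal factor below the TD constant $1/\sqrt{1-\gamma^2}$, and at one bit this benefit disappears entirely. Third, the factor exceeds $1$ for every $\epsilon>0$, whereas the coefficient in (2.3) tends to $0$ with $\epsilon$. So no sample-based form of MoCo can retain (2.3) on arbitrarily large state spaces without a further assumption, such as one that makes $\mathcal P\boldsymbol\phi$ learnable.

## 5 Numerical Comparison

The table evaluates the formulas above at $\gamma=0.99$. Each entry below the first row multiplies the uniform approximation error. The bound for MaxEnt MoCo holds in the supremum norm, and the others concern $L_2(\mu)$. Queries are exact.

| KL error $\epsilon^2$ | $0.00005$ | $0.005$ | $0.131$ | $\ln2$ |
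|---|---|---|---|---|
| $\theta$ | 0.01 | 0.1 | 0.5 | 1 |
| Queries: MaxEnt MoCo, (2.3) | 0.99 | 9.9 | 51 | 117 |
| Queries and $\mu$: Theorem 1 | 0.14 | 1.4 | 7.0 | 14 |
| Queries and $\mu$: lower bound | 0.070 | 0.70 | 3.5 | 7.0 |
| Samples only: exact factor | 1.002 | 1.22 | 3.65 | 7.09 |

The TD constant at this discount factor is $7.09$. A model with KL error $0.005$ reduces it to $1.22$.

## 6 Conclusion

We determined the exact approximation factor for on-policy evaluation from independent transitions with an approximate model. We also showed that knowledge of the stationary distribution improves the horizon dependence of model correction from $H$ to $\sqrt H$, and no further.

Some gaps remain. The constant is determined only within a factor of $2/k_p$ in the query setting, and within $1/k_p$ in the sample setting for $2<p<\infty$. We do not give an efficient estimator for Theorem 3, and we do not treat control. Some assumption on the sampling distribution is unavoidable: in the off-policy example of Amortila et al. (2020), the dynamics are known and the class is correct, yet the value cannot be estimated.

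## References

- P. Amortila, N. Jiang, and T. Xie. A variant of the Wang-Foster-Kakade lower bound for the discounted setting. arXiv:2011.01075, 2020.
- P. Amortila, N. Jiang, and C. Szepesvári. The optimal approximation factors in misspecified off-policy value function estimation. *ICML*, 2023.
- M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- Y. Duan and M. J. Wainwright. Policy evaluation from a single path: Multi-step methods, mixing and mis-specification. arXiv:2211.03899, 2022.
- D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*, 2022.
- N. Kallus and M. Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Operations Research*, 2022.
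- T. Kwa, D. Thomas, and A. Garriga-Alonso. Catastrophic Goodhart: Regularizing RLHF with KL divergence does not mitigate heavy-tailed reward misspecification. *NeurIPS*, 2024.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. *COLT*, 2019.
- S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.
- W. Mou, A. Pananjady, and M. J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299, 2020.
- A. Rakhsha, M. Kemertas, M. Ghavamzadeh, and A.-m. Farahmand. Maximum entropy model correction in reinforcement learning. *ICLR*, 2024. arXiv:2311.17855.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
- T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 2006.
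- J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Transactions on Automatic Control*, 1997.
- L. van der Laan and N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805, 2026.
- Y. Wu and S. Verdú. Functional properties of minimum mean-square error and mutual information. *IEEE Transactions on Information Theory*, 2012.
- Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

## A List of Appendices

- Appendix B proves two lemmas used in both upper bounds.
- Appendix C proves Propositions 1 and 2.
- Appendix D proves Theorem 1.
- Appendix E proves Theorem 3.
- Appendix F constructs the hard instances and proves Theorems 2 and 4.

## B Technical Lemmas

The first lemma bounds the change in a conditional expectation by a mutual information. For bounded variables, inequalities of this type with a Pinsker-type constant are due to Tao (2006) and Wu and Verdú (2012). We need the sharp constant and an $\ell_p$ version.

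**Lemma 1.** *Let $T,X,Y$ take finitely many values, with $I(T;X|Y)\le\epsilon^2$. If $U$ is a real function of $(T,Y)$ and $p\in[2,\infty]$, then*

$$\big\|\mathbb E[U|X,Y]-\mathbb E[U|Y]\big\|_2\le\theta(\epsilon)^{1-2/p}\,\|U\|_p.$$

**Proof.** The operator $A=\mathbb E[\,\cdot\,|X,Y]-\mathbb E[\,\cdot\,|Y]$ is an orthogonal projection in $L_2$. This proves the case $p=2$.

For $p=\infty$, assume $|U|\le1$. Let $S$ be a random sign whose conditional mean given $(T,X,Y)$ is $U$. Given $Y$, the variables $X,T,S$ form a Markov chain, so $I(S;X|Y)\le\epsilon^2$. Put $m=\mathbb E[U|X,Y]$ and $a=\mathbb E[U|Y]$. A sign with mean $v$ has entropy $\ln2-g(v^2)$. Hence

$$\begin{aligned}I(S;X|Y)&=\mathbb E\big[g(m^2)-g(a^2)\big]\ge\mathbb E\big[g\big(a^2+\mathrm{Var}(m|Y)\big)-g(a^2)\big]\\&\ge\mathbb E\,g\big(\mathrm{Var}(m|Y)\big)\ge g\big(\|AU\|_2^2\big).\end{aligned}$$

The first and last inequalities are Jensen's. The middle one holds because a convex function with $g(0)=0$ is superadditive. Since also $g\le\ln2$, (2.1) gives $\|AU\|_2\le\theta$.

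Now let $2<p<\infty$. Take any function $\Gamma$ of $(T,X,Y)$ with $\|\Gamma\|_2=1$, and put $\Lambda=\mathbb E[A\Gamma\,|\,T,Y]$. For every function $U$ of $(T,Y)$ we have $\mathbb E[\Gamma\,AU]=\mathbb E[\Lambda U]$. Choosing $U=\operatorname{sign}\Lambda$ shows that $\|\Lambda\|_1\le\theta$, and clearly $\|\Lambda\|_2\le1$. With $p'=p/(p-1)$, Hölder's inequality gives

$$\|\Lambda\|_{p'}\le\|\Lambda\|_1^{1-2/p}\|\Lambda\|_2^{2/p}\le\theta^{1-2/p}.$$

Thus $\mathbb E[\Gamma\,AU]\le\theta^{1-2/p}\|U\|_p$. Taking the supremum over $\Gamma$ finishes the proof. ∎

**Lemma 2.** *Let $X,Y$ be random states with the same marginal law $\nu$. On the support of $\nu$, define $(Kz)(y)=\mathbb E[z(X)|Y=y]$. For a function $D$, put*

$$z=(I-\gamma K)^{-1}D,\qquad\Xi=z(X)-(Kz)(Y).$$

*Then:*

*(a) $\mathbb E[\Xi|Y]=0$ and $z(Y)-\gamma z(X)=D(Y)-\gamma\Xi$.*

*(b) $\|z\|_{2,\nu}\le H\|D\|_{2,\nu}$ and $\|z\|_{\infty,\nu}\le H\|D\|_{\infty,\nu}$.*

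*(c) $(1-\gamma^2)\,\mathbb E\,\Xi^2\le\|D\|_{2,\nu}^2$.*

**Proof.** The operator $K$ is nonexpansive in $L_\infty(\nu)$. Since the marginals agree, it is also nonexpansive in $L_2(\nu)$. So $z$ is well defined and (b) holds. Part (a) follows from the definitions.

For (c), let $s=\|z\|_{2,\nu}$ and $t=\|Kz\|_{2,\nu}\le s$. Then $\mathbb E\,\Xi^2=s^2-t^2$ and $\|D\|_{2,\nu}\ge s-\gamma t\ge0$. Finally,

$$(s-\gamma t)^2-(1-\gamma^2)(s^2-t^2)=(\gamma s-t)^2\ge0.\qquad∎$$

## C Proofs for Section 3.1

**Proof of Proposition 1.** Let $\mathcal X=\{-1,1\}$, $r(x)=x$, $\phi\equiv1$ and $\hat{\mathcal P}(y|x)=1/2$. For $\omega=\pm1$, set

$$\mathcal P_\omega(y|x)=\mu_\omega(y)=\frac{1+\omega\theta y}{2}.$$

Each row has KL error $g(\theta^2)\le\epsilon^2$, and $\mathcal P_\omega\phi\equiv1$. The value function is $V_\omega(x)=x+\omega\gamma H\theta$, whose uniform distance from the constants is $1$. The first bound follows from $V_+-V_-=2\gamma H\theta$.

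For the second, draw $\omega$ uniformly and then $X\sim\mu_\omega$. Given $X$, the sign $\omega$ has mean $\theta X$ and variance $1-\theta^2$. Hence $\mathbb E(\bar V(X)-V_\omega(X))^2\ge(\gamma H\theta)^2(1-\theta^2)$. ∎

**Proof of Proposition 2.** Put $\lambda_0=\ln(1/q)$ and $a=\theta/(2\lambda_0)<1/4$. Let every row of $\mathcal P$ be $\mu$ and every row of $\hat{\mathcal P}$ be $\hat\mu$, where

$$\mu=\Big(\tfrac{(1-q)(1-\theta)}2,\ \tfrac{(1-q)(1+\theta)}2,\ q\Big),\qquad\hat\mu=\Big(\tfrac{1-q}2,\ \tfrac{1-q}2,\ q\Big).$$

The KL error is $(1-q)g(\theta^2)\le\epsilon^2$. Write $\mu[f]$ for the mean of $f$ under $\mu$. Take $\phi=(-a,a,1)$, $V=(-a,a,0)$ and $r=V-\gamma\mu[V]$. Then $|r|\le1$, $V$ is the value function, and $\|V-\phi\|_{p,\mu}=q^{1/p}$.

By (2.2), every row of $\bar{\mathcal P}$ equals $\mu_\lambda\propto\hat\mu\,e^{\lambda\phi}$, where $\lambda$ solves $\mu_\lambda[\phi]+\beta^2\lambda/2=\mu[\phi]$. The left side is increasing in $\lambda$. We have

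$$\mu_{\lambda_0}[\phi]=\frac{1+(1-q)a\sinh(\theta/2)}{1+(1-q)\cosh(\theta/2)}\ge\frac1{1+\cosh(1/2)}>\frac38>a+q\ge\mu[\phi].$$

Thus $\lambda<\lambda_0$ for every $\beta\ge0$. It follows that

$$\mu_\lambda[V]=(1-\mu_\lambda(3))\,a\tanh(\lambda a)\le\lambda_0a^2=\tfrac12\theta a,\qquad\mu[V]=(1-q)\theta a\ge\tfrac78\theta a.$$

Since $(\mathcal P-\bar{\mathcal P})V$ is a constant function,

$$V-\bar V=\gamma(I-\gamma\bar{\mathcal P})^{-1}(\mathcal P-\bar{\mathcal P})V=\gamma H\big(\mu[V]-\mu_\lambda[V]\big)\ge\tfrac38\gamma H\theta a.\qquad∎$$

## D Proofs for Section 3.2

All functions in this appendix are restricted to the support of $\mu$, which is closed under $\mathcal P$.

**Proof of Theorem 1.**

*The true instance is feasible.* Let $u=V-w_*^\top\boldsymbol\phi$. Take $w=w_*$, $X\sim\mu$, $Y\sim\mathcal P(\cdot|X)$ and $U=u(Y)$. For $p=\infty$, we may instead draw $U\in\{-\eta,\eta\}$ with mean $u(Y)$, independently of $X$ given $Y$. In both cases the output is $V$ and $I(U;X|Y)=0$, so the cost is $\epsilon_\mu^2$. The expression in the last constraint equals $\gamma w_*^\top(\mathcal P\boldsymbol\phi-\boldsymbol\psi)$, so all constraints hold.

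Since the marginals are fixed, the conditional expectations in (P) are linear in $Q$. By (3.1) and concavity of conditional entropy, the two-valued program is convex. Its cost is lower semicontinuous on a compact set, so it has a minimizer.

*Two feasible points carry little hidden information.* Let $(Q_\pm,w_\pm)$ be feasible points of cost at most $\epsilon^2$, with outputs $\bar V_\pm$. Draw a fair sign $\omega$, and then $(X,Y,U)\sim Q_\omega$. Each of $X$ and $Y$ has law $\mu$ and is independent of $\omega$. Equal marginals and Gibbs' inequality give

$$\mathrm{Ent}(X|Y)=\mathrm{Ent}(Y|X)\le-\mathbb E\ln\hat{\mathcal P}(Y|X).$$

Together with (3.1), this yields

$$I\big((\omega,U);X\mid Y\big)=\mathrm{Ent}(X|Y)-\tfrac12\sum_\pm\mathrm{Ent}_{Q_\pm}(X|Y,U)\le\tfrac12\sum_\pm\mathcal C(Q_\pm)\le\epsilon^2.$$

Put $m=\mathbb E[\omega U|X,Y]$, $a(y)=\mathbb E[\omega U|Y=y]$ and $b(x)=\mathbb E[\omega U|X=x]$. Lemma 1, applied with $T=(\omega,U)$ to the variable $\omega U$, gives

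$$\|m-a(Y)\|_2\le\theta^{1-2/p}\eta.\tag{D.1}$$

*Their outputs are close.* Let $\mathcal P_0$ be the conditional law of $Y$ given $X$. It is the average of the forward kernels of $Q_\pm$, so $\|\mathcal P_0\boldsymbol\phi-\boldsymbol\psi\|_{2,\mu}\le\epsilon_{\rm Query}$. Write $a_\pm=\mathbb E_{Q_\pm}[U|Y=\cdot\,]$ and $b_\pm=\mathbb E_{Q_\pm}[U|X=\cdot\,]$. The last constraint of (P) then gives

$$(I-\gamma\mathcal P_0)\bar V_\pm=r+\gamma(b_\pm-\mathcal P_0a_\pm)+v_\pm,\qquad\|v_\pm\|_{2,\mu}\le2\gamma\,\epsilon_{\rm Query}w_{\max}.$$

Let $e=(\bar V_+-\bar V_-)/2$ and $v=(v_+-v_-)/2$. Since $a=(a_+-a_-)/2$ and $b=(b_+-b_-)/2$,

$$(I-\gamma\mathcal P_0)e=\gamma(b-\mathcal P_0a)+v.$$

Apply Lemma 2 with $D=e$. The operator $K$ is the adjoint of $\mathcal P_0$ in $L_2(\mu)$. Therefore

$$\begin{aligned}\|e\|_{2,\mu}^2&=\langle z,(I-\gamma\mathcal P_0)e\rangle_\mu=\gamma\big(\langle z,b\rangle_\mu-\langle Kz,a\rangle_\mu\big)+\langle z,v\rangle_\mu\\&=\gamma\,\mathbb E[\Xi\,\omega U]+\langle z,v\rangle_\mu=\gamma\,\mathbb E\big[\Xi\,(m-a(Y))\big]+\langle z,v\rangle_\mu.\end{aligned}$$

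The last step uses that $\Xi$ is a function of $(X,Y)$ with $\mathbb E[\Xi|Y]=0$. By Cauchy–Schwarz, Lemma 2(b,c) and (D.1),

$$\|e\|_{2,\mu}\le\kappa\,\theta^{1-2/p}\eta+2\gamma H\,\epsilon_{\rm Query}w_{\max}.$$

Taking one of the two points to be the true instance proves the theorem. ∎

## E Proofs for Section 4.1

We may assume that rewards lie in $\{-1,1\}$. Indeed, the estimator can replace each observed reward by a random sign with that mean, which changes neither $V$ nor any quantity in the bound. Averaging the output over this randomization can only reduce the squared error.

We attach a *label* $j=(G_j,F_j,\hat{\mathcal P}_j,\bar\tau_j,\bar\eta_j)$ to each instance, breaking ties in a fixed way:

- $G_j\in\mathcal F$ attains $\eta_2$, $F_j\in\mathcal F$ attains $\eta_p$, and $\hat{\mathcal P}_j\in\mathcal M$ attains $\epsilon_\mu$.
- $\bar\tau_j$ is the least element of $\{1/N,2/N,\dots,1\}$ that is at least $\theta(\epsilon_\mu)^{1-2/p}$.
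- $\bar\eta_j$ is the least element of $\{2H/N,4H/N,\dots,2H\}$ that is at least $\eta_p$.

There are at most $n_0=N^2|\mathcal F|^2|\mathcal M|$ labels. Put $\rho_j=\kappa\bar\tau_j\bar\eta_j$ and $\rho=\kappa\,\theta(\epsilon_\mu)^{1-2/p}\eta_p$. Then $\rho\le\rho_j\le2H^{3/2}$ and $\rho_j-\rho\le4H^{3/2}/N$, so

$$\rho_j^2\le\rho^2+16H^3/N.\tag{E.1}$$

**Lemma 3.** *Let $\Omega$ be a random instance with finitely many possible values, $J$ its label, and $Z=(X,R,Y)$ one sample from $\Omega$. Let $\bar G=\mathbb E\,G_J$. Then*

$$\mathcal E:=\mathbb E\Big[\|\bar G-V_\Omega\|_{2,\mu_\Omega}^2-\|G_J-V_\Omega\|_{2,\mu_\Omega}^2\Big]\le(1+\delta)\,\mathbb E\rho_J^2+\frac{512H^3}{\delta}\,I(J;Z).$$

**Proof.**

*Step 1: the model bounds the hidden information.* Put $m=\mathbb E[V_\Omega(Y)|J,X,Y]$ and $a_j(y)=\mathbb E[V_\Omega(Y)|J=j,Y=y]$. Set $a_j(y)=0$ if the conditioning event is null. Thus $|a_j|\le H$.

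Condition on $J=j$. By stationarity, $(\Omega,X)$ and $(\Omega,Y)$ have the same law, so $I(\Omega;X)=I(\Omega;Y)$. Expanding $I(\Omega;X,Y)$ in both orders, and then using Gibbs' inequality, gives

$$I(\Omega;X|Y)=I(\Omega;Y|X)\le\mathbb E\,D_{\rm KL}\big(\mathcal P_\Omega(\cdot|X)\,\|\,\hat{\mathcal P}_j(\cdot|X)\big)\le\epsilon_j^2.$$

Here $\epsilon_j$ is the largest $\epsilon_\mu$ among the possible instances with label $j$. In particular, $\theta(\epsilon_j)^{1-2/p}\le\bar\tau_j$. The variable $U=V_\Omega(Y)-F_j(Y)$ has $\|U\|_p\le\bar\eta_j$, and $\mathbb E[U|X,Y]-\mathbb E[U|Y]=m-a_j(Y)$. Applying Lemma 1 with $T=\Omega$ and averaging over $j$, we get

$$\kappa^2\,\mathbb E\big(m-a_J(Y)\big)^2\le\mathbb E\rho_J^2.\tag{E.2}$$

*Step 2: a test function.* Let $\pi_j=\Pr(J=j)$, and let $\Pi$ be the unconditional law of $Z$. Under $\Pi$, the states $X$ and $Y$ have a common marginal $\nu$. Apply Lemma 2 under $\Pi$ to $D_j=G_j-\bar G$, and call the results $z_j$ and $\Xi_j$. The operator $K$ does not depend on $j$, so

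$$\textstyle\sum_j\pi_jD_j=0,\qquad\sum_j\pi_jz_j=0.\tag{E.3}$$

Given $\Omega$, the Bellman equation says that $z_J(X)\big(V_\Omega(X)-R-\gamma V_\Omega(Y)\big)$ has mean zero. Stationarity lets us replace $z_J(X)V_\Omega(X)$ by $z_J(Y)V_\Omega(Y)$ in this mean. By Lemma 2(a),

$$\mathbb E[D_J(Y)V_\Omega(Y)]=\mathbb E[z_J(X)R]+\gamma\,\mathbb E[\Xi_JV_\Omega(Y)]=\mathbb E[z_J(X)R]+\gamma\,\mathbb E[\Xi_J\,m].$$

Expanding the squares in $\mathcal E$ gives

$$\mathcal E=\mathbb E\big[2D_J(Y)\big(V_\Omega(Y)-\bar G(Y)\big)-D_J(Y)^2\big].$$

We also have, pointwise,

$$2\gamma\,\Xi_J\big(m-a_J(Y)\big)\le\frac{1-\gamma^2}{1+\delta}\,\Xi_J^2+(1+\delta)\kappa^2\big(m-a_J(Y)\big)^2.$$

Combining the last three displays with (E.2) yields

$$\mathcal E\le(1+\delta)\,\mathbb E\rho_J^2+\mathbb E\,W_J(Z),\tag{E.4}$$

where

$$W_j(Z)=2z_j(X)R-2D_j(Y)\bar G(Y)+2\gamma\,\Xi_j\,a_j(Y)+\frac{1-\gamma^2}{1+\delta}\,\Xi_j^2-D_j(Y)^2.$$

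*Step 3: decoupling.* Let $\mathbb E_\otimes$ denote expectation when $J\sim\pi$ and $Z\sim\Pi$ are independent. Put $\Sigma=\sum_j\pi_j\|D_j\|_{2,\nu}^2$. Under $\mathbb E_\otimes$, the first two terms of $W$ have mean zero by (E.3), and the third has mean zero by Lemma 2(a). Lemma 2(c) bounds the last two. Hence

$$\mathbb E_\otimes W\le-\frac{\delta}{1+\delta}\,\Sigma\le-\frac\delta2\,\Sigma.$$

We have $|D_j|\le2H$, and so $|z_j|\le2H^2$ and $|\Xi_j|\le4H^2$. Since $1-\gamma^2\le2/H$,

$$|W_j(Z)|\le2|z_j(X)|+4H|D_j(Y)|+10H|\Xi_j|\le52H^3.$$

By Lemma 2(b,c) and $1/(1-\gamma^2)\le H$, the middle expression has $L_2(\Pi)$ norm at most $16H^{3/2}\|D_j\|_{2,\nu}$. Thus $\mathbb E_\otimes W^2\le256H^3\Sigma$.

Take $\lambda=\delta/(512H^3)$, so that $|\lambda W|\le1$. We use the Donsker–Varadhan inequality $\mathbb E_Qf\le D_{\rm KL}(Q\|Q')+\ln\mathbb E_{Q'}e^f$, and the bound $e^t\le1+t+t^2$ for $|t|\le1$:

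$$\lambda\,\mathbb E\,W_J(Z)\le I(J;Z)+\ln\mathbb E_\otimes e^{\lambda W}\le I(J;Z)+\lambda\Sigma\Big(-\frac\delta2+256H^3\lambda\Big)=I(J;Z).$$

Substituting in (E.4) proves the lemma. ∎

**Proof of Theorem 3.** Let $\mathcal A$ be the set of maps from the finite set $(\mathcal X\times\{-1,1\}\times\mathcal X)^N$ to the convex hull of $\mathcal F$. It is a compact convex subset of a Euclidean space. For an instance $M$ with label $j(M)$, define

$$\ell_M(\bar V)=\mathbb E_M\|\bar V-V_M\|^2_{2,\mu_M}-\eta_2(M)^2-(1+\delta)\rho_{j(M)}^2.$$

This is a continuous convex function on $\mathcal A$. Put $B=512H^3\ln n_0/(\delta N)$.

Fix a finitely supported prior on instances. Draw $\Omega$ from it, and then $Z_1,\dots,Z_N$ from $\Omega$. Define

$$\bar G_t=\mathbb E[G_J\mid Z_1,\dots,Z_{t-1}],\qquad\bar V=\frac1N\sum_{t=1}^N\bar G_t,$$

with arbitrary values in $\mathcal F$ on histories of probability zero. Given the history, $(\Omega,Z_t)$ is distributed as in Lemma 3, with the posterior as the law of $\Omega$. Convexity, Lemma 3 and the chain rule give

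$$\mathbb E\,\ell_\Omega(\bar V)\le\frac{512H^3}{\delta N}\sum_{t=1}^NI(J;Z_t\mid Z_1,\dots,Z_{t-1})\le\frac{512H^3}{\delta N}\,\mathrm{Ent}(J)\le B.$$

For finitely many continuous convex functions $\ell_i$ on a compact convex set, the minimax theorem (Sion, 1958) states that $\min_{\bar V}\max_i\ell_i(\bar V)=\max_\pi\min_{\bar V}\sum_i\pi_i\ell_i(\bar V)$, where $\pi$ ranges over probability vectors. Hence the closed sets $\{\bar V\in\mathcal A:\ell_M(\bar V)\le B\}$ have the finite intersection property. By compactness, a single estimator belongs to all of them.

By (E.1), this estimator satisfies, on every instance,

$$\mathbb E\|\bar V-V\|^2_{2,\mu}\le\eta_2^2+(1+\delta)\rho^2+\frac{32H^3}{N}+\frac{1024H^3\ln(N|\mathcal F||\mathcal M|)}{\delta N}.$$

Since $32\le1024\ln2/\delta$, the theorem follows. ∎

## F Proofs for Sections 3.3 and 4.2

### F.1 The shift register

Fix integers $L,n\ge1$ and numbers $t,\alpha\in[0,1]$. A state is

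$$x=(\xi,i,b,c)\in\{\pm1\}^L\times\{1,\dots,n\}\times\{\pm1\}\times\{\pm1\}.$$

We regard the coordinates as functions of the state and call $i$ the *index*. Let $\mu$ be uniform. The model $\hat{\mathcal P}$ shifts the register to $(\xi_2,\dots,\xi_L,\xi_{\rm new})$. It draws $\xi_{\rm new}$ and the next values of $i,b,c$ independently and uniformly.

The unknown parameters are $\omega\in\{\pm1\}$ and $\sigma\in\{\pm1\}^n$. Define

$$s(x)=b(x)\,\sigma_{i(x)},\qquad h(x)=\sum_{k=1}^L\gamma^k\xi_k(x),$$

$$\mathcal P_{\omega,\sigma}(y|x)=\hat{\mathcal P}(y|x)\,\big(1+\omega t\,\xi_1(x)s(y)\big)\big(1+\alpha\,s(x)c(y)\big).$$

**Lemma 4.** *For every $\omega$ and $\sigma$, the matrix $\mathcal P=\mathcal P_{\omega,\sigma}$ has the following properties.*

*(a) It is a transition kernel, $\mu\mathcal P=\mu$, and every row has KL error $g(t^2)+g(\alpha^2)$.*

*(b) $\mathcal Ps=\omega t\,\xi_1$, $\ \mathcal Pc=\alpha s$, and $\gamma\mathcal Ph=h-\gamma\xi_1$.*

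*(c) The value function is $s+\omega th$ for the reward $s$, and $c+\gamma\alpha(s+\omega th)$ for the reward $c$.*

*(d) $\|h\|_{2,\mu}^2=\kappa^2(1-\gamma^{2L})$. For $p\ge2$ and $v\in\mathbb R$, we have $\|s+vh\|_{p,\mu}\ge1$, with equality at $v=0$.*

**Proof.** Under $y\sim\hat{\mathcal P}(\cdot|x)$, the variables $s(y)$, $c(y)$, $i(y)$ and $\xi_{\rm new}$ are independent and uniform. The two factors in $\mathcal P$ preserve this independence. They only change the means of $s(y)$ and $c(y)$, to $\omega t\xi_1(x)$ and $\alpha s(x)$. This gives the row sums, the KL error, and (b).

For fixed $y$, the map $x\mapsto\hat{\mathcal P}(y|x)$ is the uniform distribution on $8n$ predecessors. Under it, $\xi_1(x)$ and $s(x)$ are independent fair signs. So the columns of $\mathcal P$ also sum to one, which completes (a).

By (b), $\gamma\mathcal P(s+\omega th)=\omega th$ and $\gamma\mathcal Pc=\gamma\alpha s$. These verify both Bellman equations in (c). Finally, $s,\xi_1,\dots,\xi_L$ are independent fair signs under $\mu$. This gives the norm of $h$ and $\|s+vh\|_{p,\mu}\ge\|s+vh\|_{2,\mu}\ge1$. ∎

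For finite $p$ we use the following *dilution* of a family with $\epsilon_\infty\le1$. Put $q=\theta(\epsilon)^2/2$. Add a state $\bot$ that is absorbing under the true dynamics and the model. Let the reward, the basis function and the members of $\mathcal F$ vanish there. Replace $\mu$ by the distribution that puts mass $1-q$ on $\bot$ and equals $q\mu$ elsewhere.

The diluted instances have $\epsilon_\mu^2\le q\le\epsilon^2$. The $L_p$ norm of any function that vanishes at $\bot$ is multiplied by $q^{1/p}$. Note that $\theta(1)=1$ and

$$q^{1/2-1/p}=k_p\,\theta(\epsilon)^{1-2/p}.\tag{F.1}$$

### F.2 Proof of Theorem 2

First let $p=\infty$. Take $n=1$, $\sigma=1$, $\alpha=0$ and $t=\theta$. Use the reward $s$ and the basis function $\phi=h$. By Lemma 4, the instances $\omega=\pm1$ share $r$, $\mu$ and $\mathcal P\phi$. They have $\epsilon_\infty\le\epsilon$, and their approximation error is $1$ for every exponent in $[2,\infty]$. Their value functions satisfy

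$$\tfrac12\|V_+-V_-\|_{2,\mu}=\theta\kappa\sqrt{1-\gamma^{2L}}.$$

For large $L$, the claim follows from the triangle inequality.

For finite $p$, take this pair for model error $1$ and dilute it. Then $\eta_p=q^{1/p}$, and half the distance between the value functions is at least $(1-\zeta)\kappa\sqrt q$. Now apply (F.1). ∎

### F.3 Proof of Theorem 4

*The case $p=\infty$.* Choose $t<\theta$ and $L$ such that

$$1+t^2\kappa^2(1-\gamma^{2L})\ge(1-\zeta/2)(1+\kappa^2\theta^2).$$

Since $g(t^2)<\epsilon^2$, there is $\alpha\in(0,1]$ with $g(t^2)+g(\alpha^2)\le\epsilon^2$. Put $\eta=\gamma\alpha$. None of these choices depends on $N$.

Take $n\ge2N(2N+1)/\zeta$, the deterministic reward $c$, and the class

$$\mathcal F=\{c+\eta th,\ c-\eta th\}.$$

Both functions are bounded by $1+\gamma H=H$. The family consists of all $\mathcal P_{\omega,\sigma}$. By Lemma 4, each member has $\epsilon_\infty\le\epsilon$ and value function $V=c+\eta(s+\omega th)$. Its approximation error is $\eta$ for every exponent in $[2,\infty]$.

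Draw $(\omega,\sigma)$ uniformly, then the $N$ samples, and then an independent test state $X_0\sim\mu$. The average risk of an estimator is $\mathbb E(\bar V(X_0)-V(X_0))^2$. Let $\mathcal D$ be the event that $X_0,X_1,Y_1,\dots,X_N,Y_N$ have distinct indices. These $2N+1$ indices are independent and uniform in every instance. Hence

$$\Pr(\mathcal D)\ge1-\frac{N(2N+1)}{n}\ge1-\frac\zeta2,$$

and $\mathcal D$ is independent of the register of $X_0$.

The likelihood of the samples depends on $(\omega,\sigma)$ only through

$$\prod_{k=1}^N\Big(1+\omega t\,\xi_1(X_k)\,b(Y_k)\,\sigma_{i(Y_k)}\Big)\Big(1+\alpha\,c(Y_k)\,b(X_k)\,\sigma_{i(X_k)}\Big).\tag{F.2}$$

On $\mathcal D$, each factor contains its own coordinate of $\sigma$, and none contains $\sigma_{i(X_0)}$. Averaging (F.2) over these $2N$ coordinates gives $1$, whatever the values of $\omega$ and $\sigma_{i(X_0)}$. So on $\mathcal D$, given the samples and $X_0$, the signs $\omega$ and $s(X_0)$ are independent and fair. The conditional variance of $V(X_0)$ is then $\eta^2(1+t^2h(X_0)^2)$. Every estimator, randomized or not, therefore has average risk at least

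$$\Pr(\mathcal D)\,\eta^2\big(1+t^2\kappa^2(1-\gamma^{2L})\big)\ge(1-\zeta)\,\eta^2(1+\kappa^2\theta^2).$$

Its risk is at least this large on some member of the family.

*Shared query results.* Keep $t$, $L$ and $n$. Take $\alpha=0$, the deterministic reward $s$, the class $\mathcal F=\{th,-th\}$, and $\eta=1$. By Lemma 4, $V=s+\omega th$, and $\mathcal Ph$ is the same in all instances. The second factor in (F.2) is replaced by $1+R_k\,b(X_k)\,\sigma_{i(X_k)}$, which is twice the indicator that $R_k=s(X_k)$. It again averages to $1$, and the rest of the argument is unchanged.

*Finite $p$.* Take either family above for model error $1$, with approximation error $\eta'$, and dilute it. Then $\eta_2=q^{1/2}\eta'$ and $\eta_p=q^{1/p}\eta'$. A sample from a diluted instance can be simulated by replacing a sample from the original instance with $(\bot,0,\bot)$ with probability $1-q$. So any estimator for the diluted family gives a randomized estimator for the original family, with at most $1/q$ times its risk. Its risk on some diluted instance is therefore at least

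$$(1-\zeta)\,q\,\eta'^2(1+\kappa^2)=(1-\zeta)\big(\eta_2^2+\kappa^2q^{1-2/p}\eta_p^2\big).$$

Applying (F.1) completes the proof. ∎
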